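# Noise-assisted GRPO: From Flipped Rewards to a Better Accuracy–KL Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed KL coefficient, Bernoulli reward noise lowers the equilibrium accuracy of Group Relative Policy Optimization (GRPO). The noisy policy, however, also stays closer to the reference model. We compare policies at the same KL divergence and find that the conclusion reverses. For every group size $G\ge4$, adding symmetric flips to the verifier raises the clean accuracy of any suboptimal equilibrium, provided no prompt changes basin of attraction. Among channels with flip rates below $1/2$, no other change has this property. We then compute exactly, for every channel and group size, the worst-case fraction of the attainable accuracy gain that GRPO realizes. Under symmetric noise of rate $\rho$, it is of order $(\rho+1/G)^{1/3}$. With shared parameters, added flips never hurt the optimum of any policy class if and only if $G\le5$. In these settings, correcting symmetric noise removes a benefit.

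## 1 Introduction

Reinforcement learning with verifiable rewards relies on verifiers that make mistakes. El Mansouri et al. (2025) model these mistakes as random flips of a latent binary reward. They show that flips move GRPO to a less accurate fixed point (their Corollary 4.3), and they design a correction that restores the noiseless update.

That comparison holds the KL coefficient $\beta$ fixed, and so it combines two effects. Noise shrinks the update on all prompts, which a smaller $\beta$ can undo. Noise also changes the relative weights of prompts, which no choice of $\beta$ can undo. Their Figure 1 shows a trace of the second effect: noise flattens a penalty term in their improvement bound. They leave its consequences open.

We isolate this effect by asking: **at the same KL divergence from the reference model, is GRPO more accurate with a clean verifier or with a noisy one, and by how much?**

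**Contributions.**

- **Symmetric noise helps.** Added symmetric flips raise clean accuracy at matched KL (Theorem 4.1). Every other change of channel lowers it on some problem (Theorem 4.3).
- **The exact cost of difficulty bias.** We give a formula for the worst-case efficiency of GRPO over all problems and all equilibria (Theorem 4.4), and deduce a cube-root law.
- **A threshold for shared parameters.** The benefit extends to arbitrary policy classes exactly when $G\le5$ (Theorem 4.6).
- **Consequences for correction.** At matched KL, a global correction is neutral for Dr.GRPO and can harm GRPO. For Dr.GRPO with query-dependent rates, we determine the exact cost of estimation error (Section 5).

> **Note.** Appendix A contains the proofs.

## 2 Background

**Group Relative Policy Optimization.** GRPO (Z. Shao et al., 2024) samples $G$ responses to a prompt $q$. If their binary rewards $r_i$ have mean $m$, the advantages are
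$$A_i=\frac{r_i-m}{\sqrt{m(1-m)+\varepsilon}},$$
where $\varepsilon\ge0$ and constant groups receive zero. We study the expected on-policy update
$$\mathbb E\Big[\frac1G\sum_iA_i\nabla\log\pi(o_i\mid q)\Big]-\beta\nabla\mathrm{KL}\big(\pi(\cdot\mid q)\,\|\,\pi_{\rm ref}(\cdot\mid q)\big).$$
We write $G=\infty$ for the version with population mean and variance, and then require $\varepsilon>0$.

**Dr.GRPO.** This variant omits the denominator (Liu et al., 2025). For $G\le3$ the two updates have proportional reward terms, so we assume $4\le G\le\infty$.

**Positioning within prior work.** The fixed-point description of GRPO is due to Mroueh (2025), and El Mansouri et al. (2025) extend it to noisy rewards. Vojnovic and Yun (2025) also study stationary policies. Davis and Recht (2025) identify the objective at finite $G$. Liu et al. (2025) and Li et al. (2025) describe the difficulty bias caused by normalization, without determining its worst-case cost at a given KL divergence.

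On noise, Cai et al. (2025) observe that a uniform attenuation can be absorbed into the learning rate. Rad et al. (2026) find, in a bandit model, that informative noise changes the speed of learning but not its limit. Experiments report both tolerance to noise (Plesner et al., 2026) and damage from annotation errors (Zhu and Kang, 2026). R. Shao et al. (2025) attribute gains from random rewards to clipping, which is absent here. We know of no earlier theorem ordering noise channels by the accuracy–KL trade-off of GRPO.

Comparing policies at equal KL is standard practice (Gao et al., 2023). Our comparison argument uses single crossing, in the spirit of Milgrom and Shannon (1994). Our worst-case analysis follows the pattern of efficiency-loss bounds in resource allocation (Johari and Tsitsiklis, 2004).

## 3 Preliminaries on the Noiseless Case

A *problem* consists of a distribution on finitely many prompts, a full-support reference policy on finitely many responses, and a true reward $r^*\in\{0,1\}$. Let $p_\pi(q)=\mathbb E_{o\sim\pi}[r^*(q,o)]$, and assume $0<p_{\rm ref}(q)<1$. Policies are unrestricted unless a class is specified.

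**Definition 3.1 (Efficiency).** Put $\mathrm{Acc}(\pi)=\mathbb E_q[p_\pi(q)]$ and $K(\pi)=\mathbb E_q\mathrm{KL}(\pi\|\pi_{\rm ref})$. For $K(\pi)>0$, define
$$\mathrm{Eff}(\pi)=\frac{\mathrm{Acc}(\pi)-\mathrm{Acc}(\pi_{\rm ref})}{\max_{K(\pi')\le K(\pi)}\mathrm{Acc}(\pi')-\mathrm{Acc}(\pi_{\rm ref})}.$$

We use the following form of the gradient formula of Davis and Recht (2025).

**Proposition 3.2 (Expected update).** *On a prompt with success probability $p$, the reward term of the GRPO update is $W(2p-1)\nabla p$, where*
$$W(x)=\frac{G-1}{G}\,\mathbb E\big[(m_J(1-m_J)+\varepsilon)^{-1/2}\big],\qquad m_J=\frac{J+1}{G},\quad J\sim\mathrm{Bin}\Big(G-2,\frac{1+x}2\Big).$$
*For $G=\infty$, $W(x)=((1-x^2)/4+\varepsilon)^{-1/2}$.*

Two properties of $W$ drive our results.

**Proposition 3.3 (Shape of the weight).**

1. *$W(x)=\sum_kc_kx^{2k}$, where $c_k>0$ if $2k\le G-2$ and $c_k=0$ otherwise.*
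2. *$(1+x)W(x)^2$ is nondecreasing on $[-1,1]$.*

**Definition 3.4 (Equilibrium).** Consider an update with reward term $w(p)\nabla p$. A policy is an *equilibrium* if, for some $\beta>0$ shared by all prompts,
$$\pi(o\mid q)\propto\pi_{\rm ref}(o\mid q)\exp\big(w(p_\pi(q))\,r^*(q,o)/\beta\big).$$

These are the full-support stationary points of the update. Their success probabilities solve
$$t_q(p):=\operatorname{logit}p-\operatorname{logit}p_{\rm ref}(q)=w(p)/\beta.\tag{1}$$
For $G=\infty$, this is the fixed-point equation of Mroueh's recursion.

The *tilt* $t_q(p)$ is the marginal KL cost of accuracy on prompt $q$. An equilibrium has efficiency one exactly when all prompts have the same tilt. Dr.GRPO meets this condition. GRPO gives larger tilts to very hard and very easy prompts.

## 4 Noisy GRPO

**Corruption model.** A channel $\mathcal C=(\rho^+,\rho^-)$ independently flips each reward $0$ with probability $\rho^+$ and each reward $1$ with probability $\rho^-$. Assume $\tau=1-\rho^+-\rho^->0$. With $F(p)=\rho^++\tau p$, the weight becomes
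$$w(p)=\tau W(x(p)),\qquad x(p)=2F(p)-1.\tag{2}$$
For $G=\infty$, (1) now describes the fixed points in Theorem 4.2 of El Mansouri et al. (2025).

**Added flips.** For $0<\kappa\le1$, let $\mathcal C^\kappa$ apply $\mathcal C$ and then flip the result with probability $(1-\kappa)/2$. This replaces $x(p)$ by $\kappa x(p)$. Starting from the noiseless channel, it produces every symmetric channel.

**Basins.** Let $p$ solve (1). Its *basin* is the set of starting points from which $\dot s=w(s)/\beta-t_q(s)$ converges to $p$. We call $p$ *strictly stable* if $t_q'(p)>w'(p)/\beta$. If (1) has only one solution, its basin is $(0,1)$.

**Theorem 4.1 (Noise improves accuracy at matched KL).** *Let $\pi$ be an equilibrium for $\mathcal C$. Let $\tilde\pi$ be an equilibrium for $\mathcal C^\kappa$, with $\kappa<1$ and $K(\tilde\pi)=K(\pi)$. If $p_{\tilde\pi}(q)$ lies in the basin of $p_\pi(q)$ for every $q$, then*
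$$\mathrm{Acc}(\tilde\pi)\ge\mathrm{Acc}(\pi).$$
*The inequality is strict unless $\mathrm{Eff}(\pi)=1$.*

The basin condition cannot be dropped (see Appendix A), but it holds in two natural situations.

**Corollary 4.2.** *Let $\pi$ be an equilibrium for $\mathcal C$ with $\mathrm{Eff}(\pi)<1$.*

1. *Suppose (1) has a unique solution on every prompt, as it does when $\beta\ge\frac12\max w$. Then every $\mathcal C^\kappa$ with $\kappa<1$ has an equilibrium with the same KL, and all such equilibria are strictly more accurate.*
2. *Suppose $\pi$ is strictly stable on every prompt. Then, for all $\kappa<1$ close enough to one, $\mathcal C^\kappa$ has a nearby, strictly stable equilibrium with the same KL and strictly higher accuracy.*

No other change of channel has such a guarantee.

**Theorem 4.3 (Only symmetric flips always help).** *Let all flip rates of $\mathcal C$ and $\tilde{\mathcal C}$ be below $1/2$, and suppose $\tilde{\mathcal C}\ne\mathcal C^\kappa$ for all $\kappa\in(0,1]$. There is a two-prompt problem with the following property. At every sufficiently small positive KL, both channels have equilibria, the corresponding equations (1) have unique solutions, and the equilibria of $\tilde{\mathcal C}$ are strictly less accurate.*

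**Size of the effect.** The next result covers every equilibrium, with no condition on basins or stability.

**Theorem 4.4 (Exact worst-case efficiency).** *For every channel and group size, the infimum of $\mathrm{Eff}(\pi)$ over all problems and equilibria is*
$$\boxed{\ \mathcal E(\mathcal C)=\min_{0\le a\le1}\Big\{a+(1-a)\frac{w(a)}{\max w}\Big\}.\ }\tag{3}$$
*The formula holds for any continuous positive weight on $[0,1]$ such that $p\,w(p)^2$ is nondecreasing.*

In the extremal problems, GRPO stalls at success probability $a$ on one prompt. The KL needed to finish that prompt goes to another, where accuracy costs more by a factor $\max w/w(a)$. When $\rho^+\le\rho^-$, the construction can use the smallest solutions of (1), which are the ones reached by the flow started at $p_{\rm ref}$.

**Corollary 4.5 (Cube-root law).** *As $\kappa$ decreases to zero, $\mathcal E(\mathcal C^\kappa)$ is nondecreasing and tends to one. For $\rho^+=\rho^-=\rho$ and $\varepsilon\le1$,*
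$$\mathcal E\asymp(\rho+\varepsilon+1/G)^{1/3}$$
*with universal constants. For $\rho=\varepsilon=0$, we have $\mathcal E\sim3(4G)^{-1/3}$ as $G\to\infty$.*

Noiseless GRPO can therefore realize a vanishing fraction of the attainable gain as groups grow. Any fixed positive rate of symmetric noise prevents this.

**Shared parameters.** By (2), the reward term of the update is the gradient of
$$\mathcal J_{\mathcal C}(\pi)=\mathbb E_q\,H\big(x(p_\pi(q))\big),\qquad H(x)=\tfrac12\int_0^xW.$$
Let $\Pi$ be any set of policies, such as a neural network class with or without a KL constraint.

**Theorem 4.6 (Arbitrary policy classes).** *Fix $0<\kappa<1$.*

1. *If $G\le5$, then for every $\Pi$ and $\mathcal C$, each maximizer of $\mathcal J_{\mathcal C^\kappa}$ over $\Pi$ is at least as accurate as each maximizer of $\mathcal J_{\mathcal C}$.*
2. *If $6\le G\le\infty$, this fails for the noiseless $\mathcal C$ and some class of two policies.*

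## 5 Noise Correction

### 5.1 Global flip rates

El Mansouri et al. (2025) replace an observed reward $\tilde r$ by $(\tilde r-\rho^+)/\tau$. For GRPO, they then divide by the clean standard deviation or by its estimate $\sqrt{\max(Z,\varepsilon_0)}$. Under symmetric noise their variance estimate is
$$Z=\tau^{-2}\Big(\frac{G}{G-1}m(1-m)-\rho(1-\rho)\Big),$$
where $m$ is the observed group mean. Their experiments use $G=5$.

**Corollary 5.1 (Effect of the correction).**

1. *Under any channel shared by all prompts, every Dr.GRPO equilibrium has efficiency one, with or without correction.*
2. *Let $G=\infty$, $\varepsilon\le1$, and let the noise be symmetric. Correction with the normalizer $\sqrt{p(1-p)+\varepsilon}$ lowers the worst-case efficiency from order $(\rho+\varepsilon)^{1/3}$ to order $\varepsilon^{1/3}$.*
3. *Let $G=5$ and $0<\varepsilon_0<1/5$, and let the noise be symmetric with known rate $\rho>0$. Over any policy class, each maximizer of the $Z$-corrected objective is at most as accurate as each maximizer of the uncorrected objective.*

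### 5.2 Query-dependent flip rates

The correction does improve the trade-off when rates vary between prompts. With estimated rates, corrected Dr.GRPO has weight proportional to $1/\lambda(q)$, where $\lambda(q)=\hat\tau(q)/\tau(q)$.

**Proposition 5.2 (Exact cost of estimation error).** *Over problems with $0<\lambda_-\le\lambda(q)\le\lambda_+$, the worst-case efficiency of corrected Dr.GRPO is $\lambda_-/\lambda_+$.*

A single global estimate thus has the same guarantee as no correction, namely $\min_q\tau(q)/\max_q\tau(q)$. Per-prompt estimates with relative error at most $\delta$ guarantee $(1-\delta)/(1+\delta)$.

## 6 Numerical Examples

The table evaluates (3) for symmetric noise as $\varepsilon\to0$.

| | $\rho=0$ | $\rho=0.01$ | $\rho=0.1$ | $\rho=0.3$ |
|---|---|---|---|---|
| $G=5$ | 0.918 | 0.921 | 0.945 | 0.985 |
| $G=\infty$ | 0 | 0.38 | 0.74 | 0.95 |

The extremal problems have very small reference success probabilities, but the effect also appears in milder ones. Suppose 10% of prompts have $p_{\rm ref}=1/2$ and 90% have $p_{\rm ref}=0.01$. Take $G=\infty$, let the KL tend to zero, and then let $\varepsilon\to0$. Formula (7) below gives efficiency $0.758$ with clean rewards and $0.974$ with 10% symmetric flips. The noisy verifier yields a gain about 29% larger for the same KL.

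## 7 Limitations and Future Work

Our results concern equilibria and optima of expected updates. They do not account for the extra samples that noise requires, nor for clipping, length normalization or response-dependent errors. We have run no language-model experiments.

The experiments of El Mansouri et al. (2025) use asymmetric noise, a fixed $\beta$ and a fixed training length, so they are consistent with our theorems. Our results do not explain their observation that corrected Dr.GRPO sometimes beats its noiseless baseline.

Since Dr.GRPO already has efficiency one under global rates, we do not recommend injecting noise in its place. The best choice of normalization under joint limits on KL and rollouts remains open.

## 8 Conclusion

Symmetric reward noise weakens the GRPO update and reduces its difficulty bias. A comparison at fixed $\beta$ is dominated by the first effect. At fixed KL only the second remains, and it favors noise. Formula (3) gives its exact worst-case size. Noise corrections should therefore be evaluated against an uncorrected baseline whose KL coefficient has been retuned.

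## Appendix A: Proofs

Write $p_0=p_{\rm ref}(q)$, and let $\mathrm{kl}$ denote binary KL divergence. By data processing, a policy with success probability $s$ has KL at least $\mathrm{kl}(s\|p_0)$. Equality holds for policies that only rescale the correct and incorrect classes, including all equilibria. We may therefore work with success probabilities. We have
$$\frac{d}{ds}\mathrm{kl}(s\|p_0)=t_q(s),\qquad \mathrm{kl}(s\|p_0)-\mathrm{kl}(p\|p_0)=t_q(p)(s-p)+\mathrm{kl}(s\|p).\tag{4}$$
The function $cs-\mathrm{kl}(s\|p_0)$ is strictly concave and is maximized where $t_q(s)=c$. Hence the policy with constant tilt $c>0$ is the unique optimum at its KL.

**Proof of Proposition 3.2 and (2).** We use the pairwise form of the update, as in Zhou et al. (2026). Allow any normalizer $M(m)$ depending on the observed group mean. Put $g_i=\nabla\log\pi(o_i\mid q)$, so that $\mathbb Eg_i=0$ and $\mathbb E[\tilde r_ig_i]=\tau\nabla p$. Then
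$$\frac1G\sum_i\frac{\tilde r_i-m}{M(m)}g_i=\frac1{G^2}\sum_{i<j}\frac{(\tilde r_i-\tilde r_j)(g_i-g_j)}{M(m)}.$$
A term is nonzero only if $\tilde r_i+\tilde r_j=1$. In that case $m=(J+1)/G$, where $J\sim\mathrm{Bin}(G-2,F(p))$ counts the other positive rewards and is independent of rollouts $i,j$. Each numerator has mean $2\tau\nabla p$. The expectation is therefore
$$\tau\,\frac{G-1}{G}\,\mathbb E[1/M(m_J)]\,\nabla p.\tag{5}$$
For $G=\infty$, the normalizer is the constant $\sqrt{F(p)(1-F(p))+\varepsilon}$, and the formula follows directly. ∎

**Proof of Proposition 3.3.** For finite $G$, let $S=2J-(G-2)$. This is a sum of $G-2$ independent signs of mean $x$, and
$$W(x)=\frac{2(G-1)}G\,\mathbb E(1+4\varepsilon-S^2/G^2)^{-1/2}.$$
The expansion in powers of $S^2$ has strictly positive coefficients. Each monomial of $S^{2n}$ has expectation $x^\ell$, where $\ell$ is the number of indices with odd multiplicity. The possible values of $\ell$ are the even integers up to $\min(2n,G-2)$. This proves part 1. For $G=\infty$, use the binomial series directly.

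For part 2, note that $m/(m(1-m)+\varepsilon)=(1-m+\varepsilon/m)^{-1}$ increases in $m$. This settles $G=\infty$. For finite $G$, put $f(j)=(m_j(1-m_j)+\varepsilon)^{-1/2}$. The same observation gives, for $j\ge1$,
$$f(j-1)\le f(j)\sqrt{1+1/j}\le f(j)\big(1+\tfrac1{2j}\big).$$
Let $V(\mu)=\mathbb Ef(J)$ with $J\sim\mathrm{Bin}(G-2,\mu)$. Differentiating the binomial sum gives
$$\mu V'(\mu)=\mathbb E\big[J(f(J)-f(J-1))\big]\ge-V(\mu)/2,$$
where the term $J=0$ is zero. Thus $\mu V(\mu)^2$ is nondecreasing. ∎

We record two consequences.

- **(F1)** $W$ is strictly increasing on $[0,1]$, and for $\kappa<1$ the ratio $W(\kappa y)/W(y)$ is strictly decreasing there. Indeed, $s\mapsto\log\sum_kc_ke^{2ks}$ is strictly convex because $c_0,c_1>0$.
- **(F2)** $p\,w(p)^2$ is nondecreasing, since it is the product of the nondecreasing functions $\tau^2p/F(p)$ and $F(p)W(2F(p)-1)^2$. By symmetry, $(1-p)w(p)^2$ is nonincreasing.

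**Proof of Theorem 4.1.** Let $\beta,\tilde\beta$ be the two KL coefficients. For $y\in[0,1]$, set
$$u(y)=\tau W(y)/\beta,\qquad \tilde u(y)=\kappa\tau W(\kappa y)/\tilde\beta.$$
By (F1), both functions are strictly increasing and $\tilde u/u$ is strictly decreasing. Write $p_q,\tilde p_q$ for the two success probabilities and $y_q=|x(\tilde p_q)|$. Then $t_q(\tilde p_q)=\tilde u(y_q)$. The basin condition gives
$$\tilde p_q>p_q\ \Rightarrow\ \tilde u(y_q)>u(y_q),\qquad \tilde p_q<p_q\ \Rightarrow\ \tilde u(y_q)<u(y_q).\tag{6}$$

Suppose first that $\tilde p_q=p_q$ for all $q$. Then $\tilde u(y_q)=u(y_q)$ for all $q$, so the $y_q$ coincide. The tilt is constant and $\mathrm{Eff}(\pi)=1$.

Otherwise some prompt moves up and another moves down, since the KL values agree and $\mathrm{kl}(\cdot\|p_0)$ is strictly increasing above $p_0$. By (6), there is $y^*$ with $u(y^*)=\tilde u(y^*)=:c$.

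If $\tilde p_q>p_q$, then $y_q<y^*$, so $t_q(\tilde p_q)<c$. If $\tilde p_q<p_q$, then $y_q>y^*$, so $t_q(\tilde p_q)>c$. Since $t_q$ is increasing, in both cases
$$c(\tilde p_q-p_q)-\big[\mathrm{kl}(\tilde p_q\|p_0)-\mathrm{kl}(p_q\|p_0)\big]=\int_{p_q}^{\tilde p_q}(c-t_q(s))\,ds>0.$$
Averaging over prompts cancels the KL terms and gives $\mathrm{Acc}(\tilde\pi)>\mathrm{Acc}(\pi)$. ∎

*The basin condition is needed.* Let $\tilde w$ be the weight of a symmetric noisy channel. Choose $1/2<p_1<p_2<1$ and
$$\tilde\beta=\frac{\tilde w(p_2)-\tilde w(p_1)}{\operatorname{logit}p_2-\operatorname{logit}p_1}>0.$$
Both points solve (1) for a common $p_0$. Placing one prompt at each gives a noisy equilibrium with unequal tilts. The policy with the same KL and a common success probability is strictly more accurate, and it is a noiseless equilibrium for a suitable $\beta$.

**Proof of Corollary 4.2.** We first show that any continuous positive weight $\tilde w$ has an equilibrium at each $K\in(0,\mathbb E_q\log(1/p_0))$. Given a vector $(s_q)$ of probabilities, tilt prompt $q$ by $\eta\tilde w(s_q)$. A unique $\eta>0$ gives total KL equal to $K$, and it depends continuously on $(s_q)$. The resulting success probabilities define a continuous self-map of a cube. Brouwer's theorem gives a fixed point, which is an equilibrium.

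Part 1 now follows from Theorem 4.1. For the sufficient condition, (F2) gives $w'(p)\le w(p)/(2(1-p))$. If $\beta\ge\frac12\max w$, then $w'(p)/\beta\le1/(1-p)<t_q'(p)$, so (1) has one solution.

For part 2, let $w_\kappa$ be the weight of $\mathcal C^\kappa$. Consider the equations
$$t_q(s_q)-\eta w_\kappa(s_q)=0\ \text{ for all }q,\qquad \mathbb E_q\mathrm{kl}(s_q\|p_0)=K(\pi).$$
At $\kappa=1$, $s_q=p_q$ and $\eta=1/\beta$, the Jacobian in $((s_q),\eta)$ has a diagonal block with entries $D_q=t_q'(p_q)-w'(p_q)/\beta>0$. Its Schur complement is $\mathbb E_q[t_q(p_q)w(p_q)/D_q]>0$. The implicit function theorem gives nearby, strictly stable solutions for $\kappa$ near one. The basin of a strictly stable point contains a neighborhood of it, so Theorem 4.1 applies. ∎

**Proof of Theorem 4.3.** Equilibria exist at every small KL by the preceding proof. As $K\to0$ we have $\beta\to\infty$, so (1) eventually has unique solutions. With $\sigma^2=p_0(1-p_0)$, Taylor expansion gives
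$$p-p_0=\frac{\sigma^2w(p_0)}\beta+O(\beta^{-2}),\qquad \mathrm{kl}(p\|p_0)=\frac{\sigma^2w(p_0)^2}{2\beta^2}+O(\beta^{-3}).$$
Comparing with a constant weight yields
$$\lim_{K\to0}\mathrm{Eff}=\frac{\mathbb E_q[\sigma^2w(p_0)]}{\sqrt{\mathbb E_q[\sigma^2]\,\mathbb E_q[\sigma^2w(p_0)^2]}}.\tag{7}$$
Take two prompts with masses proportional to $1/\sigma^2$. If their weights are $w_1,w_2$, the limit is $(w_1+w_2)/\sqrt{2(w_1^2+w_2^2)}$. This strictly decreases with $|\log(w_1/w_2)|$.

Write $x(p)=2\tau(p-z)$, where $z=(1/2-\rho^+)/\tau\in(0,1)$, and define $\tilde\tau,\tilde z$ likewise. The channel $\tilde{\mathcal C}$ equals some $\mathcal C^\kappa$ exactly when $\tilde z=z$ and $\tilde\tau\le\tau$. Fix a small $h>0$.

- If $\tilde z\ne z$, use reference probabilities $z\pm h$. The two weights agree under $\mathcal C$ and differ under $\tilde{\mathcal C}$.
- If $\tilde z=z$ and $\tilde\tau>\tau$, use $z$ and $z+h$. The weight ratio is larger under $\tilde{\mathcal C}$.

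In both cases the limit (7) is strictly smaller for $\tilde{\mathcal C}$. ∎

The proof of Theorem 4.4 rests on an inequality for binary divergence.

**Lemma A.1.** *Let $0<p_0<p<s\le1$, $0<a\le p$, and $t=\operatorname{logit}p-\operatorname{logit}p_0$. Then*
$$t\,\big[a(s-p)-(1-a)(p-p_0)\big]\le\frac{a^2}{2p(1-a)}\,\mathrm{kl}(s\|p).$$

*Proof.* Put
$$g(v)=-\log(1-v),\qquad b=\frac{s-p}{1-p},\qquad r=\frac{a(1-p)}{(1-a)p}\le1,\qquad z=\frac{p-p_0}{pr}.$$
The bracket equals $a(1-p)(b-z)$, so we may assume $z<b\le1$. Concavity of $\log(1+\cdot)$ and convexity of $g$ give
$$t=\log\Big(1+\frac{p-p_0}{p_0(1-p)}\Big)\le\frac{\log(p/p_0)}{1-p}=\frac{g(rz)}{1-p}\le\frac{r\,g(z)}{1-p}.$$
Also,
$$\mathrm{kl}(s\|p)=\int_p^s(\operatorname{logit}v-\operatorname{logit}p)\,dv\ge\int_p^s\log\frac{1-p}{1-v}\,dv=(1-p)\int_0^bg.$$
The tangent to $g$ at $z$ has slope $k>0$ and vanishes at $z-g(z)/k\ge0$. Since $g$ lies above this tangent,
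$$\int_0^bg\ge\frac k2\Big(b-z+\frac{g(z)}k\Big)^2\ge2(b-z)g(z).$$
The left side of the claim is thus at most $ar(b-z)g(z)\le ar\,\mathrm{kl}(s\|p)/(2(1-p))$, which is the right side. ∎

**Proof of Theorem 4.4.** By (F2), it suffices to treat a general weight with $p\,w(p)^2$ nondecreasing. Let $\mathcal E$ denote the minimum in (3).

*Lower bound.* Fix a prompt with equilibrium value $p$ and tilt $t$. Put $\omega=w(p)/\max w$, so that $\omega/t=\beta/\max w$. We claim that for all $s\in[p_0,1]$,
$$\mathcal E(s-p_0)\le(p-p_0)+\omega(s-p)+\frac\omega t\,\mathrm{kl}(s\|p).\tag{8}$$
If $s\le p$ or $\omega\ge\mathcal E$, this holds without the last term, because $\omega,\mathcal E\le1$.

Otherwise, set $a=(\mathcal E-\omega)/(1-\omega)>0$. Evaluating the expression in (3) at $p$ shows that $a\le p$. We also have
$$a^2\le\omega p.$$
This is immediate if $\omega\ge p$. If $\omega<p$, evaluate the expression in (3) at $\omega$ and use the growth condition:
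$$a\le\frac{w(\omega)}{\max w}\le\omega\sqrt{p/\omega}.$$
It follows that $1-a\ge1-\sqrt\omega\ge(1-\omega)/2$, and hence
$$\frac{a^2}{2p(1-a)}\le\frac{\omega}{1-\omega}.$$
Lemma A.1 now gives
$$(1-\omega)\big[a(s-p)-(1-a)(p-p_0)\big]\le\frac\omega t\,\mathrm{kl}(s\|p),$$
which rearranges to (8).

By (4), the right side of (8) equals
$$(p-p_0)+\frac{\beta}{\max w}\big[\mathrm{kl}(s\|p_0)-\mathrm{kl}(p\|p_0)\big].$$
Let $s$ be the success probability of the optimal policy with the same KL, which is at least $p_0$. Averaging over prompts cancels the bracket and gives $\mathrm{Eff}(\pi)\ge\mathcal E$.

*Sharpness.* Fix $a,b\in(0,1)$ and $\delta>0$. Take two prompts with reference logits
$$\operatorname{logit}a-w(a)/\beta,\qquad \operatorname{logit}b-w(b)/\beta.$$
Then $(a,b)$ is an equilibrium. Choose masses $\mu_1,\mu_2$ satisfying
$$\mu_2\,b\,w(b)=(1+\delta)\mu_1(1-a)w(a).$$
As $\beta\to0$, both reference probabilities vanish, and the equilibrium has KL equal to $(\mu_1aw(a)+\mu_2bw(b))/\beta+O(1)$.

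A competitor that always solves the first prompt and leaves the second unchanged has KL equal to $\mu_1w(a)/\beta+O(1)$, which is eventually smaller. Therefore
$$\limsup_{\beta\to0}\mathrm{Eff}\le\frac{\mu_1a+\mu_2b}{\mu_1}=a+(1+\delta)(1-a)\frac{w(a)}{w(b)}.\tag{9}$$
Taking the infimum over $a,b,\delta$ gives (3).

For GRPO with $\rho^+\le\rho^-$, the weight is largest at zero and decreases until its minimum. We may take $a,b$ in this decreasing range. There $t_q-w/\beta$ is strictly increasing, so both are the smallest solutions of (1). ∎

**Proof of Corollary 4.5.** Let $y=\max_p|x(p)|$. The relative weight of $\mathcal C^\kappa$ is $W(\kappa|x(a)|)/W(\kappa y)$. By (F1), it is nondecreasing as $\kappa$ decreases, and it tends uniformly to one. This proves the first claim.

For the rates, put $v=(1-x^2)/4$. We show that
$$\frac{1-1/G}{\sqrt{v+\varepsilon+1/G}}\le W(x)\le\frac1{\sqrt{\max(v,\varepsilon,1/G)}}.\tag{10}$$
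This is clear for $G=\infty$. For finite $G$, the bound $\mathbb ES^2\ge(G-2)^2x^2$ gives $\mathbb E[m_J(1-m_J)]\le v+1/G$. Jensen's inequality yields the lower bound. The bounds $W\le\varepsilon^{-1/2}$ and $W\le\sqrt{G-1}$ hold term by term. Finally, the identity
$$\frac{\binom{G-2}{j}}{(j+1)(G-1-j)}=\frac{\binom G{j+1}}{G(G-1)}$$
gives $\mathbb E[1/(m_J(1-m_J))]\le G/((G-1)v)$. Jensen's inequality then gives $W\le v^{-1/2}$.

Under symmetric noise, at success probability $a$ we have
$$v=a(1-a)+\rho(1-\rho)(1-2a)^2\asymp a(1-a)+\rho.$$
With $\nu=\rho+\varepsilon+1/G$, (10) gives
$$\omega(a):=\frac{w(a)}{\max w}\asymp\sqrt{\frac{\nu}{\nu+a(1-a)}}.$$
The expression in (3) lies between $\max(a,\omega(a))$ and $a+\omega(a)$. If $a\le\nu^{1/3}$, then $\omega(a)\gtrsim\nu^{1/3}$, which proves the lower bound. Taking $a=\frac12\min(1,\nu^{1/3})$ proves the upper bound.

For $\rho=\varepsilon=0$, we have $\max w=\sqrt{G-1}$. The preceding bounds force a minimizer to satisfy $a=zG^{-1/3}$, with $z$ in a fixed compact subset of $(0,\infty)$. There (10) gives $\omega(a)\sim(aG)^{-1/2}$ uniformly. Hence
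$$G^{1/3}\mathcal E\to\min_{z>0}(z+z^{-1/2})=3\cdot4^{-1/3}.\qquad∎$$

**Proof of Theorem 4.6.** Put $M_j(\pi)=\mathbb E_q[x(p_\pi(q))^j]$. The quantity $M_1$ is an increasing affine function of accuracy. For $G\in\{4,5\}$, Proposition 3.3 shows that $\mathcal J_{\mathcal C^\kappa}$ is a positive multiple of
$$\alpha_\kappa M_1+M_3,\qquad \alpha_\kappa=\frac{3c_0}{c_1\kappa^2}.$$
Let $\pi,\tilde\pi$ be maximizers for $\alpha_1,\alpha_\kappa$. Adding their optimality inequalities gives
$$(\alpha_\kappa-\alpha_1)\big(M_1(\tilde\pi)-M_1(\pi)\big)\ge0.$$
Since $\alpha_\kappa>\alpha_1$, part 1 follows.

For $G\ge6$, both $c_1$ and $c_2$ are positive. Comparing cubic and quintic coefficients shows that $1,x,H(x),H(\kappa x)$ are linearly independent on $(-1,1)$. Their evaluation matrix is therefore invertible at some four points. On those points there is a signed measure $\xi$ with
$$\int1\,d\xi=0,\qquad \int x\,d\xi>0,\qquad \int H(x)\,d\xi>0,\qquad \int H(\kappa x)\,d\xi<0.$$
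Its positive and negative parts have equal mass. Draw a prompt $(x_1,x_2)$ from the product of these parts, normalized. Let policy $i$ succeed on it with probability $(1+x_i)/2$. Policy 1 is more accurate and maximizes the noiseless objective, while policy 2 maximizes the noisy one. ∎

**Proof of Corollary 5.1.** In part 1 the weight is constant, so all tilts agree. In part 2 the corrected weight is the noiseless weight, and Corollary 4.5 applies.

For part 3, both normalizers are symmetric about $m=1/2$. Put $R=M(2/5)/M(1/5)$. For $J\sim\mathrm{Bin}(3,(1+x)/2)$, we have $\Pr(J\in\{0,3\})=(1+3x^2)/4$. By (5), the weight is proportional to $(R+3)+3(R-1)x^2$. For $R>1$, the objective is thus a positive multiple of
$$\frac{R+3}{R-1}M_1+M_3.$$
Without correction, $R^2=(6/25+\varepsilon)/(4/25+\varepsilon)\in(1,3/2]$. With correction,
$$Z(2/5)=\frac14+\frac1{20\tau^2}>\frac32\varepsilon_0,\qquad Z(2/5)-\frac32Z(1/5)=\frac{\rho(1-\rho)}{2\tau^2}>0,$$
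so $R^2>3/2$. The correction strictly lowers the coefficient of $M_1$. Adding optimality inequalities as in Theorem 4.6 finishes the proof. ∎

**Proof of Proposition 5.2.** The weight of prompt $q$, relative to the largest allowed weight, is $\omega=\lambda_-/\lambda(q)\ge\lambda_-/\lambda_+$. Thus (8) holds with $\lambda_-/\lambda_+$ in place of $\mathcal E$, even without its last term. Averaging gives the lower bound.

For sharpness, repeat the construction leading to (9) with weights $1/\lambda_+$ and $1/\lambda_-$ on the two prompts, and let $a,\delta\to0$. ∎
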